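\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ol}{\overline}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\epa}{\langle\rangle}
\newcommand{\Oz}{\mathcal{O}_0}
\newcommand{\Oo}{\mathcal{O}_1}
\newcommand{\Ozo}{\mathcal{O}_{01}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\lit}{lit}
\DeclareMathOperator{\Auk}{Auk^r}
\DeclareMathOperator{\dg}{dg}
\newenvironment{prf}{\noindent\textbf{Proof:}\;}{\hfill$\square$\par\medskip}

\begin{document}
\pagestyle{headings}

\title{Reading maximal autarkies off\\the variables of a refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For an unsatisfiable query, the extended SAT oracle returns the variables of some resolution refutation, which need not be minimal in any sense. Kullmann and Marques-Silva used it to compute maximal autarkies with simple queries. We ask whether it also saves calls which no use of the standard SAT oracle can save. We give a deterministic polynomial-time algorithm which finds the maximal autarky with \emph{one} call if it is unique, and finds one with $(1+o(1))\log_2\log_2K$ calls if there are $K$ maximal autarkies, whatever the number $n$ of variables. With the standard oracle, no such algorithm can manage with $(1-\ve)\log_2 n$ calls even for $K=1$, unless $\collapse$. Our bound derives from a finer parameter, the clash depth. Given a bound on this depth, our number of calls is optimal up to one call among deterministic black-box algorithms with polynomial resources. With randomisation, an expected $O(\log n)$ calls suffice for every input without any satisfying assignment being returned. We also characterise the answers which the extended oracle may give.
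\end{abstract}

\section{Introduction}
\label{sec:intro}

An \emph{autarky} for a clause-set $F$ is a partial assignment which satisfies each clause in which it assigns a variable. Such clauses play no part in any explanation of the unsatisfiability of $F$. A \emph{maximal autarky} removes all of them at once, and leaves the \emph{lean kernel} of $F$. Finding a maximal autarky is NP-hard, so one uses a SAT solver and counts its calls. With the standard SAT oracle $\Oo$, which returns a satisfying assignment if there is one, about $\log_2 n$ calls suffice for $n$ variables (\cite{MIMML,KM}).

Kullmann and Marques-Silva \cite{KM} work with the \emph{extended SAT oracle} $\Ozo$ from \cite{Ku01}. For an unsatisfiable query it additionally returns the set $V$ of variables of some resolution refutation. They obtain about $2\sqrt n$ calls, avoiding the cardinality constraints of the logarithmic algorithm. In their algorithms $V$ has one use: no autarky assigns these variables, so they are discarded. This buys simpler queries, but it does not show that the extended oracle is stronger than the standard one. So we ask:
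\begin{quote}
\emph{Can the variables of a refutation, chosen by an adversary, be forced to spell out an autarky? Does this save calls which no algorithm using the standard oracle can save?}
\end{quote}
A refutation avoids all variables assigned by autarkies, and so it seems to know nothing about their values. But with one copy of the problem for each literal, the values can be read off from \emph{which} copies are avoided.

\paragraph{Results.}

Let $K$ be the number of maximal autarkies of $F$. We introduce the \emph{clash depth} $d(F)\le\log_2K\le n$.
\begin{enumerate}
\item If $K=1$, then one call of $\Ozo$ yields the maximal autarky. Given a bound $D\ge d(F)$, we need $\ceil{\log_2(D+1)}+1$ calls. Given no bound, we need at most $(1+o(1))\log_2\log_2K$ calls, as $K\to\infty$. These algorithms are deterministic, run in polynomial time, and use no cardinality constraints (Theorem \ref{thm:main}).
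\item With $\Oo$, no deterministic polynomial-time algorithm can manage with $(1-\ve)\log_2n$ calls, even for $K=1$, unless $\collapse$ (Theorem \ref{thm:standard}). Under this assumption the two oracles are thus separated, by one call against logarithmically many. For such algorithms this also gives a conditional proof of the $\Omega(\log n)$ bound conjectured in \cite[Section 6]{KM}.
\item Deterministic black-box algorithms with polynomial resources need $\ceil{\log_2(D+1)}$ calls of $\Ozo$ for depth at most $D$, and $\log_2n-O(\log\log n)$ calls in general (Theorem \ref{thm:blackbox}).
\item Satisfying assignments are dispensable. For every $F$, a zero-error randomised algorithm finds a maximal autarky with an expected $O(\log n)$ calls, seeing only yes/no answers and the variables of one refutation (Theorem \ref{thm:random}).
\item We characterise the sets $V$ which the oracle may return. Recognising them is coNP-complete if the clauses over $V$ contain what we call a hub, and NP-complete otherwise (Theorem \ref{thm:answers}).
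\end{enumerate}
We do not improve the worst case over all inputs, and by the third result black-box methods cannot do so substantially. Our queries are larger than those of \cite{KM}, and we make no claim about their practical performance.

\paragraph{Related literature.}

The closest work is \cite{KM}. Its bounds depend on the number of variables in $F$, in the lean kernel, or outside of it, and all of them are unbounded for $K=1$. Translations of autarky search into SAT go back to \cite{LS,MIMML}. Oracles returning witnesses are studied in \cite{FHOS,MJ}, and \cite{CCKM} asks whether they are stronger than yes/no oracles for approximate counting. That one \emph{minimal} unsatisfiable core answers many NP-questions at once is due to \cite{CT}. This depends on minimality, which we do not have.

We use several known ideas. A refutation of two variable-disjoint formulas refutes one of them; this is the simplest case of feasible interpolation (\cite{Kr}). Theorem \ref{thm:random} uses the random weights of \cite{MVV}, and replaces the bitwise queries of \cite{BCGL} by a single query. Theorem \ref{thm:standard} is in the tradition of Kadin's theorem on bounded queries (\cite{Ka}; see \cite{FHOS} for witnesses), with the minimax theorem used as in \cite{Dr}. The digraph of Section \ref{sec:oracles} is familiar from the recognition of renamable Horn and q-Horn formulas (\cite{Le,BHS}), and its paths are the alternating paths used for relevance in \cite{Pl}.

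\paragraph{Overview.}

Section \ref{sec:prelim} collects the background, and Section \ref{sec:oracles} determines the possible answers of the extended oracle. Section \ref{sec:trans} gives the query which makes every refutation informative. The main algorithm follows in Section \ref{sec:alg}, and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} lists open problems. The algorithms need from Section \ref{sec:oracles} only Definition \ref{def:oracles}.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{KM}. A clause is a finite set of literals without complementary pairs, $\bot$ is the empty clause, and a clause-set is a finite set of clauses. For a set $V$ of variables let $\lit(V):=V\cup\ol V$, and let $\lit(F):=\lit(\var(F))$. By $n(F)$ and $\ell(F)$ we denote the numbers of variables and of literal occurrences. The result of applying a partial assignment $\vp$ is $\vp*F$. A \emph{model} is a satisfying assignment to all variables under consideration.

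We say that $\vp$ \emph{touches} a clause if they share a variable. So $\vp$ is an autarky for $F$ iff it satisfies all clauses of $F$ which it touches. Let $\Auk(F)$ be the set of autarkies with $\var(\vp)\subseteq\var(F)$. Its inclusion-maximal elements are the maximal autarkies, and $K(F)\ge1$ is their number. $F$ is \emph{lean} if $\Auk(F)$ contains only the empty assignment $\epa$. A non-empty lean clause-set is unsatisfiable.

Resolution derivations are trees, and the two parents of a resolvent clash in exactly one variable. The labels of the leaves are the \emph{axioms}, and a \emph{refutation} is a derivation of $\bot$. By $\vp\triangleright\psi$ we denote the assignment which equals $\vp$ on $\var(\vp)$ and $\psi$ on $\var(\psi)\setminus\var(\vp)$. The following facts are known.

\begin{lemma}\label{lem:basic}
Consider a clause-set $F$.
\begin{enumerate}
\item If $\vp,\psi$ are autarkies for $F$, then so is $\vp\triangleright\psi$. Hence all maximal autarkies have the same set of variables, the \emph{largest autarky var-set}.
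\item (Autarky-resolution duality, \cite[Theorem 3.16]{Ku00}.) A clause of $F$ is an axiom of some refutation of $F$ iff no autarky for $F$ touches it. These clauses form the lean kernel.
\item (See \cite{MT}.) Every assignment to $\var(F)$ contains a largest autarky, which can be computed in polynomial time.
\end{enumerate}
\end{lemma}

For Part 3, repeatedly unassign the variables of a clause which is touched but not satisfied. No autarky contained in the current assignment touches such a clause.

The translation $t(F)$ of \cite{MIMML}, here without indicator variables, has a variable $t(x)$ for each $x\in\lit(F)$. Its clauses are $\set{\ol{t(v)},\ol{t(\ol v)}}$ for $v\in\var(F)$, and $\set{\ol{t(\ol x)}}\cup\set{t(y):y\in C\setminus\set x}$ for $x\in C\in F$. Its models correspond to the elements $\vp\in\Auk(F)$, where $t(x)$ is true iff $\vp(x)=1$. In particular $t(F)$ is satisfiable.

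Hard instances are built from clause-sets whose autarkies assign everything or nothing.

\begin{definition}\label{def:block}
Let $G$ be a clause-set over the variables $u_1,\dots,u_s$, where $s\ge2$. The \textbf{block} $B(G)$ uses new variables $u_1',\dots,u_s'$. It consists of $G$, the clauses $\set{u_j,u_j'}$ and $\set{\ol{u_j},\ol{u_j'}}$ for all $j$, and the clauses $\set{u_i,u_j,u_j'}$ and $\set{\ol{u_i},u_j,u_j'}$ for all $i\ne j$.
\end{definition}

\begin{lemma}\label{lem:block}
The non-empty elements of $\Auk(B(G))$ are exactly the models of $G$, extended by $u_j':=1-u_j$.
\end{lemma}
\begin{prf}
By the binary clauses, an autarky assigning one of $u_j,u_j'$ assigns both, with opposite values. If it assigns $u_i$, then for each $j\ne i$ one of the two ternary clauses has to be satisfied by $u_j$ or $u_j'$. So it assigns all variables and satisfies $G$. Conversely, the extension of a model satisfies $B(G)$.
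\end{prf}

\section{Oracles}
\label{sec:oracles}

\begin{definition}[\cite{KM}]\label{def:oracles}
A \textbf{refutation var-set} of $G$ is the set of variables occurring in the axioms of some refutation of $G$. An \textbf{extended SAT oracle} $\Ozo$ maps each satisfiable $G$ to $(1,\vp)$ for a satisfying assignment $\vp$, and each unsatisfiable $G$ to $(0,V)$ for a refutation var-set $V$. The oracle $\Oz$ omits $\vp$, and the \textbf{standard SAT oracle} $\Oo$ omits $V$.
\end{definition}

An algorithm has to be correct, and to keep its bounds, for every oracle of the given type. The duality tells us which clauses can be used in \emph{some} refutation. To understand the oracle, we need to know which clauses can be used in \emph{the same} refutation.

\begin{lemma}\label{lem:units}
If $G$ is lean and $x\in\lit(G)$, then the clause $\set x$ itself has a derivation from $G$.
\end{lemma}
\begin{prf}
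Let $\vp$ be a maximal autarky for $G':=\langle x\to0\rangle*G$. If $\vp$ satisfied $C\setminus\set x$ for all $C\in G$ containing $x$, then $\vp\cup\langle x\to0\rangle$ would be a non-empty autarky for $G$. So some such $C\setminus\set x$ is not touched by $\vp$, and by the duality it is an axiom of a refutation of $G'$. Replace this axiom by $C$, and every other axiom by a clause of $G$ from which it arose. The result is a derivation of $\set x$.
\end{prf}

\begin{definition}
A \textbf{connection tree} over $G$ is a finite tree whose nodes are labelled with clauses of $G$, repetitions allowed. Every edge \emph{uses} a literal $x$ of the label at one end, and the literal $\ol x$ of the label at the other end. Different edges at a node use different literals there. The var-set of the tree is the set of variables in its labels.
\end{definition}

\begin{lemma}\label{lem:trees}
The leaves of every refutation of $G$ can be arranged into a connection tree. If $G$ is lean, then the labels of every connection tree over $G$ are among the axioms of a single refutation of $G$.
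\end{lemma}
\begin{prf}
By induction, the leaves of a derivation of a clause $R$ form a connection tree in which every literal of $R$ has an unused occurrence: at a resolution step on $x$, join an unused occurrence of $x$ to an unused occurrence of $\ol x$.

For the second assertion choose a root and work upwards from the leaves. Consider a node with label $C$, joined to its parent via $x\in C$. We derive $\set x$ by resolving $C$ with $\set{\ol y}$ for all $y\in C\setminus\set x$. The derivation of $\set{\ol y}$ comes from the child attached at $y$ if there is one, and from Lemma \ref{lem:units} otherwise. At the root we remove all literals in this way.
\end{prf}

\begin{definition}
The digraph $\dg(G)$ on $\lit(G)$ has an arc $x\to\ol y$ whenever $x,y$ are distinct literals of a clause. A \textbf{hub} is a clause containing three literals $x_1,x_2,x_3$ which, together with their complements, lie in one strongly connected component. Its \textbf{range} is the set of variables of the literals reachable from this component.
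\end{definition}

\begin{example}\label{exp:hub}
The clauses added in Definition \ref{def:block} yield arcs in both directions between $u_j$ and $\ol{u_j'}$, and between $\ol{u_j}$ and $u_j'$. For $i\ne j$ they also yield arcs from each of $u_i,\ol{u_i}$ to each of $\ol{u_j},\ol{u_j'}$. So these clauses alone make $\dg(B(G))$ strongly connected, and $\set{u_1,u_2,u_2'}$ is a hub.
\end{example}

\begin{lemma}\label{lem:hub}
Let $C_0$ be a hub of $G$, with literals $x_1,x_2,x_3$ as above and range $\rho$.
\begin{enumerate}
\item A connection tree containing $\var(x_1)$ has all its variables in $\rho$.
\item Some connection tree has var-set $\rho$.
\item If $G$ is lean, then $\rho$ is a refutation var-set of $G$.
\end{enumerate}
\end{lemma}
\begin{prf}
For Part 1, root the tree at a node containing some $x\in\set{x_1,\ol{x_1}}$. Call $x$ the entry of the root. The entry of any other node is the literal joining it to its parent. A child attached at the literal $y$ has entry $\ol y$. Either there is an arc from the entry of the parent to $\ol y$, or the parent is the root and $\ol y=\ol x$. So all entries are reachable, and thus all variables of all labels are in $\rho$.

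For Part 2 start with a single node $C_0$. Consider an unused occurrence of some $x_i$ and a reachable literal $z$. Take a path $\ol{x_i}=z_0\to\dots\to z_k=z$, where the $j$-th arc comes from a clause $C_j$ containing the distinct literals $z_{j-1},\ol{z_j}$. Attaching the chain $C_1,\dots,C_k$ at this occurrence produces an unused occurrence of $\ol z$. For $z=x_1$ we can then attach another node $C_0$, and so we have exchanged one unused occurrence of $x_1,x_2,x_3$ for two. Repeat this until there are at least $|\rho|$ of them, and then attach one chain for each variable of $\rho$. By Part 1 no other variables occur.

For Part 3, Lemma \ref{lem:trees} turns this tree into a refutation whose var-set contains $\rho$. The leaves of this refutation form a connection tree, so equality holds by Part 1.
\end{prf}

It is remarked in \cite{KM} that the answers of the extended oracle cannot easily be checked. We can now say how hard this is.

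\begin{theorem}\label{thm:answers}
Let $\emptyset\ne V\subseteq\var(G)$ and $G_V:=\set{C\in G:\var(C)\subseteq V}$.
\begin{enumerate}
\item $V$ is a refutation var-set of $G$ iff $G_V$ is lean and some connection tree over $G_V$ has var-set $V$.
\item If $G_V$ has a hub, then the second condition says that its range in $G_V$ is $V$. For such pairs $(G,V)$, recognising refutation var-sets is coNP-complete.
\item For the pairs where $G_V$ has no hub, the problem is NP-complete, even if $G$ is a Horn clause-set.
\end{enumerate}
\end{theorem}
\begin{prf}
A refutation with var-set $V$ is a refutation of $G_V$, and then $G_V$ is lean by the duality. The rest of Part 1 is Lemma \ref{lem:trees}. The criterion in Part 2 follows from Lemma \ref{lem:hub}, and gives membership in coNP. For hardness, note that the set of all variables of $B(G)$ is a refutation var-set iff $G$ is unsatisfiable (Lemma \ref{lem:block}, Example \ref{exp:hub}).

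For Part 3 we first show that without a hub leanness is decidable in polynomial time. Give the components of $\dg(G_V)$ distinct numbers which do not decrease along arcs. Let $f(x)$ be the number of $x$ minus the number of $\ol x$. For distinct literals $x,y$ of a clause, the arcs $x\to\ol y$ and $y\to\ol x$ give $f(x)+f(y)\le0$. If $f(x)=f(y)=0$, they also put $x,y$ into the same component. So in each clause all literals have $f<0$, except for either one with $f>0$ or at most two with $f=0$. This says that $G_V$ is q-Horn, a property preserved by crossing out variables. For q-Horn clause-sets, unit resolution followed by 2-CNF resolution yields a model or a (dag-like) refutation in polynomial time (\cite{BCH}). Thus we can run the algorithm of \cite[Definition 6, Lemma 7]{KM}, which finds the lean kernel by crossing out refutation var-sets until the rest is satisfiable.

Next take a smallest connection tree with var-set $V$, and mark for each variable one node containing it. All leaves are marked, so at most $2|V|$ nodes are marked or have degree at least $3$. On a path between two consecutive such nodes, no two edges use the same literal in the same direction, since otherwise the part between them could be cut out. So the tree has at most $4|V|^2$ edges, and the problem is in NP.

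For hardness consider a set-cover instance with universe $E$, a family $\mathcal S$ with union $E$, and a bound $k\ge1$. Let $G$ consist of the goal $\set{\ol{a_1},\dots,\ol{a_k}}$, the rules $\set{a_i}\cup\ol S$ for $i\le k$ and $S\in\mathcal S$, and the unit clauses $\set e$ for $e\in E$. This is a Horn clause-set. It has no hub, since positive literals reach only positive literals. A cover by $k$ sets yields a refutation containing all variables. Conversely, consider a connection tree containing all variables. Every edge uses one positive literal, so the tree can be rooted such that each other node is joined to its parent by its positive literal. The goal can only be the root, and hence at most $k$ nodes are rules. Every unit clause is adjacent to a rule, so the sets of these rules cover $E$.
\end{prf}

\section{The basic translation}
\label{sec:trans}

The oracle thus has much freedom. We now construct a query for which all of its choices are useful.

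\begin{definition}\label{def:delta}
Let $W$ be a finite set of variables, and let $Q$ be a satisfiable clause-set containing the variables $t(x)$ for $x\in\lit(W)$. Call $x$ \textbf{possible} if $t(x)$ is true in some model of $Q$. Take variable-disjoint copies $Q^x$ of $Q$ for $x\in\lit(W)$, and let the \textbf{marker} $m_x$ be the copy of $t(x)$ in $Q^x$. With new variables $z_v$ for $v\in W$, let
\[
\Delta(Q,W):=\big\{\set{z_v:v\in W}\big\}\cup\bigcup_{x\in\lit(W)}\Big(Q^x\cup\big\{\set{\ol{z_{\var(x)}},m_x}\big\}\Big).
\]
For a set $V$ of variables, define $\alpha_V:W\to\set{0,1}$ by $\alpha_V(v)=0$ iff $m_v\in V$.
\end{definition}

\begin{lemma}\label{lem:force}
$\Delta(Q,W)$ is satisfiable iff for some $v\in W$ both $v$ and $\ol v$ are possible. Otherwise, for \emph{every} refutation var-set $V$ of $\Delta(Q,W)$, the assignment $\alpha_V$ makes all possible literals true.
\end{lemma}
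\begin{prf}
The first assertion holds since the copies are satisfiable and variable-disjoint. Now let $V$ be a refutation var-set.

If $x$ is possible, then a model of $Q^x$ with $m_x=1$ is an autarky for $\Delta(Q,W)$: outside of $Q^x$ it touches only $\set{\ol{z_{\var(x)}},m_x}$. By the duality, $m_x\notin V$.

On the other hand, for each $v\in W$ the set $V$ contains $m_v$ or $m_{\ol v}$. Otherwise neither of the two clauses containing $\ol{z_v}$ is an axiom. But all the other clauses are satisfied by setting $z_v$ to $1$, the other $z$-variables to $0$, and choosing a model of each copy.

So if $v$ is possible, then $m_v\notin V$ and $\alpha_V(v)=1$. If $\ol v$ is possible, then $m_{\ol v}\notin V$, whence $m_v\in V$ and $\alpha_V(v)=0$.
\end{prf}

\subsection{One call}

Call a variable \emph{ambiguous} for $F$ if it gets both values among the elements of $\Auk(F)$. Since every such element extends to a maximal autarky, there is no ambiguous variable iff $K(F)=1$.

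\begin{corollary}\label{cor:one}
Consider $\theta\in\Auk(F)$ and $W:=\var(F)\setminus\var(\theta)$. The call $\Oz(\Delta(t(F),W))$ returns $1$ iff $W$ contains an ambiguous variable. If it returns $(0,V)$, then the largest autarky contained in $\theta\cup\alpha_V$ is a maximal autarky for $F$. In particular, for $K(F)=1$ one call of $\Oz$, with $\theta=\epa$, yields the maximal autarky.
\end{corollary}
\begin{prf}
The possible literals are those made true by some autarky. So by Lemma \ref{lem:force}, in the unsatisfiable case every maximal autarky extending $\theta$ is contained in $\theta\cup\alpha_V$.
\end{prf}

The query has $O(n(F)\,\ell(F))$ clauses. The oracle does not tell us which variables belong to the lean kernel. It gives them meaningless values, which Lemma \ref{lem:basic}, Part 3 then removes.

\begin{example}
For $F=\set{\set1,\set{-2},\set3,\set{-3}}$ the possible literals are $1$ and $-2$. A refutation has to eliminate $z_1$ via the copy for $-1$, and $z_2$ via the copy for $2$. For $z_3$ either copy will do. So $\alpha_V(1)=1$ and $\alpha_V(2)=0$. Either value of $\alpha_V(3)$ falsifies a clause and is removed.
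\end{example}

\subsection{Doing without satisfying assignments}

\begin{theorem}\label{thm:random}
A zero-error randomised algorithm computes a maximal autarky for every $F$ with $n\ge1$ variables, in expected polynomial time and with at most $4\log_2n+O(1)$ expected calls of $\Oz$.
\end{theorem}
\begin{prf}
Give each negative literal weight $1$, and each positive literal an independent uniform weight from $\set{1,\dots,2n}$. The weight of an autarky is the total weight of its true literals. Let $Q_k$ be $t(F)$ together with a polynomial-size CNF-encoding of ``the weight is at least $k$''. Binary search finds the largest $M$ with $Q_M$ satisfiable, using $\ceil{\log_2(2n^2+1)}$ calls.

Now call the oracle on $\Delta(Q_M,\var(F))$. If it returns $(0,V)$, then by Lemma \ref{lem:force} the assignment $\alpha_V$ contains an autarky of weight $M$. This autarky is maximal, since all weights are positive, and Lemma \ref{lem:basic}, Part 3 finds it. If the oracle returns $1$, start again with new weights.

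A restart means that some variable $v$ gets both values among the autarkies of weight $M$. Fix all weights except that of $v$. The largest weight of an autarky with $v=1$ increases strictly with the weight of $v$, while the largest weight with $v=0$ is constant. So they are equal with probability at most $1/(2n)$. Hence a restart has probability at most $1/2$.
\end{prf}

For a yes/no oracle the same statement would imply $\mathrm{NP}=\mathrm{RP}$: try all answer sequences of logarithmic length, and test whether one of them leads to a satisfying assignment.

\section{The new algorithm}
\label{sec:alg}

By Corollary \ref{cor:one} it suffices to find an autarky which assigns all ambiguous variables. We obtain one by maximising the following quantity.

\begin{definition}\label{def:depth}
A \textbf{clash sequence} of length $k$ for $F$ consists of $\vp_i,\psi_i\in\Auk(F)$ and variables $v_i$, for $i=1,\dots,k$, such that $\vp_i(v_i)=1$, $\psi_i(v_i)=0$, and $v_i\notin\var(\vp_j)\cup\var(\psi_j)$ for all $j<i$. The \textbf{clash depth} $d(F)$ is the largest length of a clash sequence.
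\end{definition}

\begin{lemma}\label{lem:depth}
We have $2^{d(F)}\le K(F)\le2^{n(F)}$, and $d(F)=0$ iff $K(F)=1$. For a longest clash sequence, $\theta:=\vp_1\triangleright\psi_1\triangleright\dots\triangleright\vp_k\triangleright\psi_k$ is an autarky which assigns all ambiguous variables.
\end{lemma}
\begin{prf}
For any choice of $\theta_i\in\set{\vp_i,\psi_i}$, the autarky $\theta_1\triangleright\dots\triangleright\theta_k$ gives $v_i$ the value $\theta_i(v_i)$. These $2^k$ autarkies thus extend to different maximal autarkies. A sequence of length $1$ exists iff some variable is ambiguous. Finally, an ambiguous variable outside of $\var(\theta)$ would extend the sequence.
\end{prf}

\begin{example}\label{exp:depth}
For a variable-disjoint union of blocks $B(G_1),\dots,B(G_m)$, the variables $v_i$ of a clash sequence lie in different blocks, by Lemma \ref{lem:block}. So the clash depth is the number of $G_j$ having at least two models, however many models they have.
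\end{example}

The models of the following clause-set $R_k(F)$ describe the clash sequences of length $k$. Take $2k$ copies of $t(F)$, with variables $t_i^+(x)$ for $\vp_i$ and $t_i^-(x)$ for $\psi_i$. For each $i$ add a positive clause $\set{z_{i,v}:v\in\var(F)}$ of new variables. Add binary clauses saying that $z_{i,v}$ implies $t_i^+(v)$ and $t_i^-(\ol v)$, and that it implies the negations of $t_j^\pm(v)$ and $t_j^\pm(\ol v)$ for all $j<i$. Then $R_k(F)$ is satisfiable iff $d(F)\ge k$.

\begin{definition}\label{def:alg}
For input $F$, the algorithm $\mathcal A_{\mathrm{cd}}(F)$, using oracle $\Ozo$, proceeds as follows:
\begin{enumerate}
\item Determine $d(F)$ by calls on $R_k(F)$ for suitable $k\le n(F)$. Keep the clash sequence returned for $k=d(F)$, which is empty if $d(F)=0$.
\item Compose its autarkies to $\theta$, and let $W:=\var(F)\setminus\var(\theta)$.
\item Compute $\Ozo(\Delta(t(F),W))$, obtaining $(0,V)$.
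\item Return the largest autarky contained in $\theta\cup\alpha_V$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
A maximal autarky for $F$ can be computed in deterministic polynomial time with the following numbers of calls of $\Ozo$.
\begin{enumerate}
\item If a bound $D\ge d(F)$ is given: at most $\ceil{\log_2(D+1)}+1$ calls.
\item If no bound is given: one call for $K(F)=1$, and otherwise at most $b+2\floor{\log_2b}+3$ calls, where
\[
b:=\ceil{\log_2(d(F)+1)}\le\ceil{\log_2(\log_2K(F)+1)}.
\]
\end{enumerate}
\end{theorem}
\begin{prf}
The algorithm $\mathcal A_{\mathrm{cd}}$ is correct by Lemma \ref{lem:depth} and Corollary \ref{cor:one}. It remains to specify Step 1, where values $k>n(F)$ are rejected without a call. For Part 1 use binary search on $\set{0,\dots,D}$.

For Part 2 first apply Corollary \ref{cor:one} with $\theta=\epa$, which finishes the case $K(F)=1$. Otherwise use unbounded search as in \cite{BY}. Note that $b\ge j$ iff $d(F)\ge2^{j-1}$. Test $b\ge1,2,4,\dots$ until a test fails, which takes $\floor{\log_2b}+2$ calls. Then find $b$ by bisection with $\floor{\log_2b}$ calls, and $d(F)$ with another $b-1$ calls. Together with the first and the last call this gives the bound.

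In both searches, a positive lower bound $k$ on $d(F)$ is established only by a call on $R_k(F)$. So the required clash sequence is available.
\end{prf}

\section{Lower bounds}
\label{sec:lower}

\subsection{The standard oracle}

Lower bounds for polynomial-time algorithms need an assumption, since for $\mathrm P=\mathrm{NP}$ no call is necessary. The next theorem places no restriction on the form of the queries.

\begin{theorem}\label{thm:standard}
Let $0<\ve<1$. Assume that a deterministic polynomial-time algorithm computes the lean kernel of every $F$ with $K(F)=1$, using at most $(1-\ve)\log_2n(F)$ calls of $\Oo$ whenever $n(F)$ is sufficiently large. Then $\collapse$.
\end{theorem}
\begin{prf}
For large $s$, let $\mathcal Y_0$ and $\mathcal Y_1$ be the sets of 3-CNFs over $u_1,\dots,u_s$ with no model and with exactly one model, respectively. Each such formula is described by $O(s^3)$ bits. We construct a nondeterministic circuit of polynomial size which accepts all of $\mathcal Y_0$ and nothing of $\mathcal Y_1$.

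Fix an integer $c>1/\ve$. Let $m:=s^c$ and $T:=\floor{(1-\ve)\log_2(2sm)}$, so that $2^T\le m$. For $G_1,\dots,G_m\in\mathcal Y_0\cup\mathcal Y_1$, let $F$ be the variable-disjoint union of the blocks $B(G_j)$. By Lemma \ref{lem:block} we have $K(F)=1$, and block $j$ belongs to the lean kernel iff $G_j\in\mathcal Y_0$. Since $n(F)=2sm$, the algorithm makes at most $T$ calls. We may assume that it is clocked and never repeats a query, so that every sequence of correct answers comes from some oracle.

A \emph{pseudo-run} on $F$ is an initial segment of a computation with at most $T$ calls. Each call is answered either by $1$ with a satisfying assignment to the variables of the query, or by $0$, which may be wrong. The \emph{value} of the pseudo-run is $\sum_ib_i2^{T-i}<m$, where $b_i$ is the $i$-th answer bit. Let $\lambda$ be the largest value. In a pseudo-run of value $\lambda$ all answers are correct, since correcting the first wrong $0$ and stopping there would increase the value. Continuing it with correct answers gives a halting pseudo-run, again of value $\lambda$. So halting pseudo-runs of value $\lambda$ exist, and all of them output the lean kernel.

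Let $E_j$ be the following NP-property of $(G_1,\dots,G_m)$: there is a pseudo-run of value at least $j$, or there is a halting pseudo-run of value $j-1$ whose output contains block $j$. Then
\[
E_j\iff\begin{cases}\lambda\ge j-1&\text{if }G_j\in\mathcal Y_0,\\ \lambda\ge j&\text{if }G_j\in\mathcal Y_1.\end{cases}
\]
Take any distributions $\mu_0$ on $\mathcal Y_0$ and $\mu_1$ on $\mathcal Y_1$. Let $p_j$ be the probability of $\lambda\ge j$, when $G_1,\dots,G_j$ are drawn from $\mu_1$ and the others from $\mu_0$, independently. We have $p_0=1$ and $p_m=0$, so $p_{j-1}-p_j\ge1/m$ for some $j$. Both $p_{j-1}$ and $p_j$ are probabilities of $E_j$, and only the distribution of $G_j$ differs. Fixing the other $G_i$ suitably, we obtain a nondeterministic circuit $N$ of polynomial size with
\[
\Pr_{G\sim\mu_0}[N\text{ accepts }G]-\Pr_{G\sim\mu_1}[N\text{ accepts }G]\ge1/m.
\]

By the minimax theorem there is a distribution on such circuits, under which the acceptance probability of every element of $\mathcal Y_0$ exceeds that of every element of $\mathcal Y_1$ by at least $1/m$. By Hoeffding's inequality and the union bound, some sample of $O(m^2s^3)$ circuits approximates all these probabilities within $1/(3m)$. The desired circuit guesses accepting computations for sufficiently many circuits of this sample.

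By \cite{VV} there is a randomised polynomial-time map which sends unsatisfiable clause-sets always into $\mathcal Y_0$, and satisfiable ones into $\mathcal Y_1$ with inverse-polynomial probability. (Convert parsimoniously to 3-CNF, and pad with unit clauses so that $s$ depends only on the input length.) Take polynomially many repetitions, and fix their random bits such that every satisfiable input of the given length has some image in $\mathcal Y_1$. An input is then unsatisfiable iff our circuit accepts all of its images.
\end{prf}

\subsection{The extended oracle}

Is the dependence on the clash depth necessary? Not if $\mathrm{NP}=\mathrm{UP}$. For then the question whether a variable $v$ lies in the largest autarky var-set $A$ reduces to the satisfiability of a clause-set $G_v$ with at most one model. Corollary \ref{cor:one}, applied to the disjoint union of the blocks $B(G_v)$, yields $A$ with one call. A second call, on $t(F)\cup\set{\set{t(v),t(\ol v)}:v\in A}$, yields a maximal autarky. So a lower bound has to exclude this possibility, and we prove one for algorithms which treat parts of the input as black boxes.

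\begin{definition}\label{def:blackbox}
Fix $m,s\ge1$. Let $S\subseteq\set{1,\dots,m}\times\set{0,1}^s$ be unknown, with slices $S_1,\dots,S_m\subseteq\set{0,1}^s$. A \textbf{box} is given by an index $i$ and distinct variables $u_1,\dots,u_{s+1}$. It stands for $B(G)$, where $G$ is the canonical CNF of ``$u_{s+1}=1$ iff $(u_1,\dots,u_s)\in S_i$''. A \textbf{query} $Q$ is a finite set of \textbf{constraints}, that is, of clauses and boxes, which may share variables. It stands for the union $Q^S$ of their clauses.

A \textbf{$q$-bounded black-box algorithm} is deterministic, with unlimited running time. It may test at most $q$ points for membership in $S$, and it may call the oracle on queries $Q$ with at most $q$ constraints. A call may get any answer which Definition \ref{def:oracles} allows $\Ozo$ to give for $Q^S$.
\end{definition}

The input $F^S$ consists of $m$ variable-disjoint boxes, one for each index $i$, each together with its unit clause $\set{u_{s+1}}$. Its $i$-th block is lean iff $S_i=\emptyset$. We have $n(F^S)=2m(s+1)$, and $d(F^S)\le m$ by Example \ref{exp:depth}.

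The algorithm $\mathcal A_{\mathrm{cd}}$ works in this model, with $q$ polynomial in $m$ and $s$. It needs from $t(F)$ only that the values of the $t(x)$ in its models describe the autarkies. For a block this is expressed by one box, a new variable $a$ implying $u_{s+1}$, and the equivalences $t(x)\leftrightarrow a\wedge x$. The last step of the algorithm takes $m$ membership tests.

\begin{lemma}\label{lem:answer}
For every non-empty query $U$ there is a set $V(U)$, independent of $S$, which is a refutation var-set of $U^S$ whenever $U^S$ is lean.
\end{lemma}
\begin{prf}
If $U$ has no box, then $U^S$ does not depend on $S$, and any refutation will do. Otherwise let $V(U)$ be the range of the hub $\set{u_1,u_2,u_2'}$ of some box, and apply Lemma \ref{lem:hub}. The clauses depending on $S$ only add arcs between the literals of one box. These literals are strongly connected anyway (Example \ref{exp:hub}), so the range does not depend on $S$.
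\end{prf}

The adversary will hide a sparse random set behind one answer $V(U)$. For $I\subseteq\set{1,\dots,m}$ we write $X\sim(I,p)$ for the random subset of $I\times\set{0,1}^s$ which contains each point independently with probability $p$. A property $\Phi$ of $X$ is \emph{narrow} if it is a disjunction of conditions, each prescribing membership or non-membership for at most $q$ points. By $\Phi^\uparrow$ we denote the property that some subset of $X$ has $\Phi$. We use Harris' inequality (\cite{Ha}): under a product distribution, decreasing events $A,B$ fulfil $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.

\begin{lemma}\label{lem:sprinkle}
Let $\Phi$ be narrow and $r\in\mathbb N$. If $\Phi^\uparrow$ has probability at least $\gamma$ for $X\sim(I,p/r)$, then $\Phi$ has probability at least $1-e^{-r\gamma}-qp$ for $X\sim(I,p)$.
\end{lemma}
\begin{prf}
The union of $r$ independent samples of density $p/r$ is a sample of density at most $p$. As $\Phi^\uparrow$ is increasing, it has probability at least $1-e^{-r\gamma}$ for $X\sim(I,p)$.

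List the conditions of $\Phi$ as ``$P_j\subseteq X$ and $N_j\cap X=\emptyset$'', with $P_j\cap N_j=\emptyset$. Then $\Phi^\uparrow$ is the disjoint union of the events $A_j$, saying that $j$ is the first index with $P_j\subseteq X$. Conditioned on $P_j\subseteq X$ the other points remain independent, and both $A_j$ and ``$N_j\cap X=\emptyset$'' are decreasing in them. So whenever $A_j$ has positive probability, $\Pr[\Phi\mid A_j]\ge(1-p)^q\ge1-qp$. Summing over $j$ gives the assertion.
\end{prf}

From now on let $\delta:=1/(4m)$ and $r:=32mq^2$.

\begin{lemma}\label{lem:dichotomy}
Let $Q$ have at most $q$ constraints, let $p\le1/r$, and let $S_0$ be disjoint from $I\times\set{0,1}^s$. Then at least one of the following holds:
\begin{enumerate}
\item[(a)] For $X\sim(I,p)$, the clause-set $Q^{S_0\cup X}$ is satisfiable with probability greater than $1/2$.
\item[(b)] There is a non-empty $U\subseteq Q$ such that for $X\sim(I,p/r)$, with probability at least $1-\delta$, the clause-sets $U^{S_0\cup X'}$ are lean for all $X'\subseteq X$.
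\end{enumerate}
\end{lemma}
\begin{prf}
By Lemma \ref{lem:block}, an autarky touching a box assigns all of its variables and satisfies all of its clauses. Whether a given assignment does so depends on at most one point of $S$. So for $c\in U\subseteq Q$, the property $\Phi_{U,c}$ that some autarky for $U^{S_0\cup X}$ touches $c$ is narrow.

Assume that (b) fails. Then every non-empty $U\subseteq Q$ has a constraint $c$ for which $\Phi_{U,c}^\uparrow$ has probability at least $\delta/q$ at density $p/r$. By Lemma \ref{lem:sprinkle}, at density $p$ the property $\Phi_{U,c}$ fails with probability at most $e^{-8q}+1/(32q)$.

Start with $U=Q$, and remove such constraints one after another until nothing is left. This sequence does not depend on $X$. With probability at least $1-qe^{-8q}-1/32>1/2$, all properties $\Phi_{U,c}$ along the sequence hold. In that case $Q^{S_0\cup X}$ is satisfiable, by induction from the end of the sequence: if $\vp$ is an autarky for $U$ touching $c$, and $\psi$ satisfies $U\setminus\set c$, then $\vp\triangleright\psi$ satisfies $U$.
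\end{prf}

\begin{theorem}\label{thm:blackbox}
Let $q\ge1$ and $s\ge\ceil{\log_2(m+1)}\cdot\log_2(32mq^2)$. Every $q$-bounded black-box algorithm which determines the largest autarky var-set of $F^S$ for all $S$ needs at least $\ceil{\log_2(m+1)}$ calls in the worst case.
\end{theorem}
\begin{prf}
Assume that at most $T:=\floor{\log_2m}=\ceil{\log_2(m+1)}-1$ calls are made. The adversary keeps a state $(S_0,I,p)$, with $S_0$ disjoint from $I\times\set{0,1}^s$, starting with $(\emptyset,\set{1,\dots,m},1/r)$. Every answer comes with a \emph{guarantee}, a property of $S$ which implies that the answer is allowed. Call $X$ \emph{safe} if all guarantees given so far hold for $S_0\cup X'$, for all $X'\subseteq X$. Let $\eta$ be the probability that $X\sim(I,p)$ is not safe; initially $\eta=0$. Subsets of safe sets are safe, so decreasing $I$ or $p$ does not increase $\eta$.

A membership test is answered according to $S_0$, with the guarantee that this answer is right. This increases $\eta$ by at most $p$. So a series of tests increases $\eta$ by at most $qp\le\delta/2$.

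For a call on $Q$, split $I$ into parts $I_1,I_2$, both of size at least $\floor{|I|/2}$. Apply Lemma \ref{lem:dichotomy} with $I_1$.

If (b) holds, answer $(0,V(U))$, with the guarantee that $U^S$ is lean (Lemma \ref{lem:answer}). Move to the state $(S_0,I_1,p/r)$. This increases $\eta$ by at most $\delta$.

Otherwise (a) holds. Write $X=X_1\cup X_2$ with independent $X_j\sim(I_j,p)$. By Markov's inequality, with probability at least $1/2$ the set $X_1$ fulfils
\[
\Pr_{X_2}[X_1\cup X_2\text{ is not safe}]\le2\eta.
\]
So we can fix such an $X_1$ for which moreover $Q^{S_0\cup X_1}$ has a model $\psi$. Answer $(1,\psi)$, with the guarantee that $\psi$ satisfies $Q^S$. Move to the state $(S_0\cup X_1,I_2,p/r)$. A set $X_2$ is safe in the new state if $X_1\cup X_2$ was safe before, and if $X_2$ avoids the at most $q$ points at which $\psi$ evaluates a box. So the new value of $\eta$ is at most $2\eta+\delta$.

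A series of tests followed by a call thus changes $\eta$ to at most $2\eta+2\delta$. When the algorithm halts, we have
\[
\eta\le2\delta(2^T-1)+\delta/2<1/2,\qquad|I|\ge\floor{m/2^T}\ge1,\qquad p\ge r^{-(T+1)}\ge2^{-s}.
\]
Hence $X\sim(I,p)$ is non-empty with probability at least $1-1/e>1/2$, and some non-empty $X$ is safe. All answers are then allowed both for $S_0$ and for $S_0\cup X$. But some block with index in $I$ is lean for $S_0$ and satisfiable for $S_0\cup X$. So the output is wrong for one of the two.
\end{prf}

If $q$ is polynomial in $n=2m(s+1)$, then the hypothesis holds for all sufficiently large $s$. With $D=m$, Part 1 of Theorem \ref{thm:main} is therefore optimal in this model up to one call. For large $m$ the choice $s=\ceil{\log_2m}^3$ is already sufficient, and then the lower bound reads $\log_2n-O(\log\log n)$.

\section{Conclusion and outlook}
\label{sec:concl}

The variables of an arbitrary refutation can be made to reveal, in one call, the values of all variables on which the autarkies agree. Further calls are needed only for the ambiguous variables. For the number of calls to compute a maximal autarky we now have the following picture:
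\begin{itemize}
\item $\Oo$: about $\log_2n$ calls suffice. For deterministic polynomial-time algorithms the leading constant is optimal even for $K=1$, unless $\collapse$.
\item $\Oz$: one call suffices for $K=1$, and with randomisation an expected $O(\log n)$ calls suffice in general.
\item $\Ozo$: given a bound $D$ on the clash depth, $\ceil{\log_2(D+1)}+1$ calls suffice. Polynomially bounded deterministic black-box algorithms can save at most one of them.
\end{itemize}

\begin{question}
Does the bound of Theorem \ref{thm:blackbox} hold for all polynomial-time algorithms, under a natural hypothesis? Such a hypothesis has to imply $\mathrm{NP}\ne\mathrm{UP}$.
\end{question}

\begin{question}
Can Theorem \ref{thm:random} be made deterministic without assumptions?
\end{question}

\begin{question}
The query of Corollary \ref{cor:one} contains up to $2n(F)$ copies of $t(F)$. How many calls are needed for $K(F)=1$ if the queries must have nearly linear size?
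\end{question}

\end{document}
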